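# Scalar weights in Kriging for Hilbert-space valued random fields: a dimension-free bound for rough Matérn mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much accuracy is lost when the operator weights of Operatorial Kriging are replaced by the scalar weights of Trace-Kriging. We consider stationary isotropic Gaussian fields, fully observed at finitely many sites, whose covariance is an operator-valued mixture of Matérn correlations of smoothness $\nu$, with arbitrary ranges and nugget. We prove that the ratio of the two mean squared errors is bounded by a constant depending on $\nu$ alone if and only if $\nu<1$. The bound is uniform in the design, the mixture, the Hilbert space and the dimension of the spatial domain. It is achieved by scalar weights that depend only on $\nu$ and on the design. For exponential mixtures ($\nu=1/2$) we also obtain the explicit bounds $2$, $\pi$ and $4$ in one, two and three spatial dimensions, and the first of these is sharp. The dimension-free bound rests on a new theorem on boundary zero sets in the Drury–Arveson space.

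*Keywords:* Geostatistics, Operatorial Kriging, Trace-Kriging, linear model of coregionalization, Drury–Arveson space

## 1. Introduction

Curves, densities and images recorded at spatial locations are often modeled as a partial observation of a random field valued in a Hilbert space. Two kinds of linear predictor are available for such data. Trace-Kriging assigns one real number to each observation (Giraldo et al., 2011; Menafoglio et al., 2013). Operatorial Kriging applies a linear transformation to the whole vector of observations (Nerini et al., 2010; Menafoglio and Petris, 2016), and reduces to Cokriging in finite dimension.

The first predictor needs one scalar variogram. The second needs the entire cross-covariance structure, and in return it can treat each direction of the Hilbert space differently. The two have been compared on data (e.g., Menafoglio et al., 2015). In multivariate studies, the gain from Cokriging is often found to be small when all variables are sampled at the same sites (Goovaerts, 1998).

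We study how large this gain can be. One might expect no bound to exist, since an infinite-dimensional datum can contain components with widely different ranges, and a single vector of weights has to serve them all. We show that, for isotropic Matérn mixtures, the existence of a bound is decided by the smoothness alone.

Section 2 reviews earlier work and summarizes the results. Section 3 sets up the model. Section 4 bounds the operatorial error from below and derives explicit constants. Section 5 gives the dimension-free bound, using a result on zero sets that is proved in Section 6. Section 7 discusses applications and Section 8 lists conclusions and open questions.

## 2. Scalar and operator weights: state of the art and main contributions

Let $\{\mathcal X_s, s\in\mathbb R^d\}$ be a stationary Gaussian field valued in a real separable Hilbert space $\mathcal H$. We observe $\boldsymbol{\mathcal X}=(\mathcal X_{s_1},\dots,\mathcal X_{s_n})$ and predict $\mathcal X_{s_0}$. The distinct sites $s_0,\dots,s_n$ form the *design*. We write $\sigma^2_{tr}$ for the least mean squared error of the predictors

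$$\sum_{i=1}^n\lambda_i\mathcal X_{s_i},\qquad \lambda_i\in\mathbb R,\quad \sum_{i=1}^n\lambda_i=1, \tag{1}$$

and $\sigma^2_{op}$ for the infimum over all unbiased measurable linear transformations of $\boldsymbol{\mathcal X}$.

The two errors coincide for separable covariances, a property known as autokrigeability (Wackernagel, 2003). Menafoglio and Petris (2016, Subsection 6.2) argue that the predictors also coincide whenever $\dim\mathcal H\le n$, because the observations then span $\mathcal H$. However, the coefficients obtained in this way depend on the observations, so they are not weights in the sense of (1). We will see that $\sigma^2_{tr}/\sigma^2_{op}$ can be arbitrarily large when $\dim\mathcal H=n=2$.

Zhang and Cai (2015) ask how much Cokriging can improve on Kriging, and compute the asymptotic gain in a bivariate example with unequal sampling. Bachoc et al. (2022) study asymptotically equivalent Cokriging predictors. Chen et al. (2026) give finite-design bounds on the gain, mainly for separable models with different designs for different variables.

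Our question is also related to Kriging with a misspecified covariance. For that problem there are asymptotic results for a fixed pair of models (Stein, 1999; Kirchner and Bolin, 2022), minimax predictors over neighborhoods of a model (Wiens, 2005), and bounds in terms of the ratio of two covariances (Cleveland, 1971). Bounds of the last kind degenerate as the ranges separate or a nugget is added. We know of no earlier bound on $\sigma^2_{tr}/\sigma^2_{op}$ that is uniform over both designs and ranges.

Our main result is Theorem 5. For Matérn mixtures of smoothness $\nu<1$, both errors are comparable to the trace-variogram at one *effective distance*, which is determined by $\nu$ and the design. The constants depend only on $\nu$. For $\nu\ge1$ the ratio is unbounded. Theorem 4 gives small explicit constants for $\nu=1/2$ in low spatial dimension.

## 3. Matérn mixtures on Hilbert spaces

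The Matérn correlation of smoothness $\nu>0$ is

$$\rho_\nu(h)=\frac1{4^\nu\Gamma(\nu)}\int_0^\infty e^{-uh^2}u^{-1-\nu}e^{-1/(4u)}\,du,\qquad h\ge0 .$$

For $r=\infty$ we read $\rho_\nu(rh)$ as the nugget correlation $1_{\{h=0\}}$, and we use the same convention for other correlations.

**Definition 1.** *A stationary Gaussian field belongs to the class $\mathcal M_\nu$ if its cross-covariance operator at distance $h$ is*

$$C(h)=\int_{(0,\infty]}\rho_\nu(rh)\,F(dr),$$

*where $F$ is a nonzero measure valued in the nonnegative self-adjoint operators on $\mathcal H$, with finite total trace. Its variogram operator is $V(h)=C(0)-C(h)$.*

The values of $F$ need not commute. The class contains every isotropic linear model of coregionalization built from a nugget and Matérn structures of smoothness at most $\nu$, because these structures are scale mixtures of $\rho_\nu$. Since $\rho_{1/2}(h)=e^{-h}$, the class $\mathcal M_{1/2}$ allows all completely monotone structures that vanish at infinity.

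**Problem 1 (Cost of scalar weights).** *Bound $\sigma^2_{tr}/\sigma^2_{op}$ over all designs, all spaces $\mathcal H$ and all fields in $\mathcal M_\nu$.*

We identify a function of distance with its $(n+1)\times(n+1)$ matrix on the design. Products, powers and exponentials of these matrices are entrywise, and $\preceq$ is the order of quadratic forms. Weights $\lambda$ always sum to one. With $a=(1,-\lambda_1,\dots,-\lambda_n)$, we set, for a scalar variogram $\gamma$,

$$Q(\gamma;\lambda)=-\sum_{i,j=0}^na_ia_j\gamma_{ij},\qquad \sigma^2(\gamma)=\min_\lambda Q(\gamma;\lambda),\qquad Q_r(\lambda)=Q(1-\rho_\nu(r\,\cdot);\lambda).$$

The error of predictor (1) has covariance operator

$$\Sigma(\lambda)=\int Q_r(\lambda)\,F(dr). \tag{2}$$

Let $\Sigma_*$ be the covariance operator of $\mathcal X_{s_0}-\mathbb E[\mathcal X_{s_0}|\boldsymbol{\mathcal X}]$, the error of Operatorial Simple Kriging. Since the field is Gaussian,

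$$\langle\Sigma_*x_0,x_0\rangle=\inf_{x_1,\dots,x_n\in\mathcal H}\operatorname{Var}\sum_{i=0}^n\langle x_i,\mathcal X_{s_i}\rangle. \tag{3}$$

The conditional expectation is the best of all predictors, so

$$\operatorname{tr}\Sigma_*\le\sigma^2_{op}\le\sigma^2_{tr}=\min_\lambda\operatorname{tr}\Sigma(\lambda). \tag{4}$$

For $0<\nu<1$ we put $\psi(h)=h^{2\nu}$. In Sections 3–5, $\lesssim$ denotes an inequality between numbers or quadratic forms, up to a constant that depends only on $\nu$.

**Lemma 1.** *Let $0<\nu<1$. Then $1-\rho_\nu(h)\asymp\min(1,h^{2\nu})$. Moreover, for finite $r>0$ and $0<t'\le t$:*

*(a) $Q(1-e^{-t\psi};\lambda)\lesssim t\,Q(\psi;\lambda)$;*

*(b) $e^{-t\psi}\lesssim (t/t')\,e^{-t'\psi}$ as matrices;*

*(c) $e^{-r^2h^2}e^{-r^{2\nu}\psi}\lesssim\rho_\nu(r\,\cdot)$ as matrices;*

*(d) $Q_r(\lambda)\lesssim\int_0^1Q(1-e^{-tr^{2\nu}\psi};\lambda)\,dt$.*

*Proof.* The first statement follows from the integral defining $\rho_\nu$. Each matrix $e^{-uh^2}$ is positive definite, so for the others it suffices to compare mixing densities in $u$.

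The variogram $\psi$ is a multiple of $\int(1-e^{-uh^2})u^{-1-\nu}du$. The mixing density of $e^{-\psi}$ is the one-sided $\nu$-stable density $p$. It is bounded, continuous, positive on $(0,\infty)$ and unimodal with positive mode, and $q(u)=u^{1+\nu}p(u)$ has a finite positive limit at infinity (Yamazato, 1978; Zolotarev, 1986). Hence $q$ is bounded, $q\gtrsim1$ on $[1,\infty)$, and $q(u)\lesssim q(u')$ for $u\le u'$. The density of $e^{-t\psi}$ is $tu^{-1-\nu}q(ut^{-1/\nu})$, which gives (a) and (b).

By scaling, we may take $r=1$ in (c) and (d). They follow from

$$p(u-1)1_{\{u>1\}}\lesssim u^{-1-\nu}e^{-1/(4u)}\lesssim u^{-1-\nu}\min(1,u^{2\nu})\lesssim\int_0^1tu^{-1-\nu}q(ut^{-1/\nu})\,dt.\qquad\square$$

## 4. Bounding the operatorial error via an effective distance

**Definition 2.** *For $0<\nu<1$, the effective distance of the design is the number $\ell>0$ such that $\ell^{2\nu}=\sigma^2(\psi)$.*

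Let $E_0$ be the matrix whose $(0,0)$ entry is one and whose other entries vanish.

**Lemma 2.** *Every variogram $\gamma$ satisfies $e^{-\gamma}\succeq(1-e^{-\sigma^2(\gamma)})E_0$.*

*Proof.* Write $\gamma_{ij}=\|\xi_i-\xi_j\|^2$ for points $\xi_i$ of a Euclidean space (Schoenberg, 1938). Let $\xi$ be the projection of $\xi_0$ on the affine hull of $\xi_1,\dots,\xi_n$. Then $\sigma^2(\gamma)=2\|\xi_0-\xi\|^2$, and $\gamma_{0i}=\sigma^2(\gamma)/2+\|\xi-\xi_i\|^2$ for $i\ge1$. Take the Gaussian kernel matrix of $\xi,\xi_1,\dots,\xi_n$, and multiply its first row and its first column by $e^{-\sigma^2(\gamma)/2}$. The result is nonnegative definite and equals $e^{-\gamma}-(1-e^{-\sigma^2(\gamma)})E_0$. $\square$

**Proposition 3.** *For $0<\nu<1$ there is $c_\nu>0$, with $c_{1/2}=1$, such that $\Sigma_*\succeq c_\nu V(\ell)$ for every design and every field in $\mathcal M_\nu$.*

*Proof.* Lemma 1(c), Lemma 2 and the Schur product theorem give $\rho_\nu(r\,\cdot)\gtrsim(1-e^{-(r\ell)^{2\nu}})E_0$. Hence

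$$\rho_\nu(r\,\cdot)\succeq c_\nu\,(1-\rho_\nu(r\ell))E_0 .$$

For $\nu=1/2$ this is Lemma 2 itself, with constant one. For $r=\infty$ it is trivial. The matrix-valued measure $(\langle F(dr)x_i,x_j\rangle)_{ij}$ is nonnegative definite. Therefore

$$\operatorname{Var}\sum_{i=0}^n\langle x_i,\mathcal X_{s_i}\rangle=\int\sum_{i,j}\rho_\nu(r\|s_i-s_j\|)\langle F(dr)x_i,x_j\rangle\ge c_\nu\langle V(\ell)x_0,x_0\rangle,$$

and (3) concludes the proof. $\square$

This already gives explicit constants for exponential mixtures. Set $\beta_d=\sqrt\pi\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$.

**Theorem 4.** *For every field in $\mathcal M_{1/2}$ and every design in $\mathbb R^d$, the error covariance of the nearest-neighbor predictor is at most $2\beta_d\Sigma_*$. In particular,*

$$\sigma^2_{tr}/\sigma^2_{op}\le 2,\ \pi,\ 4\qquad\text{for } d=1,\ 2,\ 3 .$$

*In every dimension, the supremum of the ratio is at least $2$.*

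We prove the two statements in turn.

*Upper bound.* For points $y_i$ in the unit ball of $\mathbb R^d$ and real masses $\mu_i$ with sum $M$,

$$\sum_{i,j}\mu_i\mu_j\|y_i-y_j\|\le\beta_dM^2 \tag{5}$$

(Hinrichs et al., 2011). Indeed, for $d=1$ the left side is $2\int_{-1}^1H(M-H)\le M^2$, where $H$ is the cumulative mass. The general case follows from $\|y\|=\beta_d\,\mathbb E|\langle\theta,y\rangle|$, with $\theta$ uniform on the sphere.

Let $\delta=\min_{i\ge1}\|s_i-s_0\|$. To compare $\ell$ and $\delta$, we may assume $s_0=0$ and $\delta=1$. For $i\ge1$ put $y_i=s_i/\|s_i\|^2$ and $\mu_i=\lambda_i\|s_i\|$. Add the point $y_0=0$, with the mass that makes $M=1/\beta_d$. Since $\|s_i-s_j\|=\|s_i\|\|s_j\|\|y_i-y_j\|$ for $i,j\ge1$, the left side of (5) equals $2/\beta_d-Q(\psi;\lambda)$. Thus $Q(\psi;\lambda)\ge1/\beta_d$, and in general $\ell\ge\delta/\beta_d$. This is an explicit form of the local nondeterminism of Lévy's Brownian motion (Pitt, 1978).

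By concavity of $h\mapsto1-e^{-rh}$ and Proposition 3, the nearest-neighbor error covariance satisfies

$$2V(\delta)\preceq2\beta_dV(\ell)\preceq2\beta_d\Sigma_* .$$

*Sharpness.* Take $\mathcal H=\mathbb R^2$ with independent coordinates. The first has variogram $A(1-\rho_\nu(rh))/(1-\rho_\nu(r))$, and the second is a unit nugget. As $r\to0$, the first variogram tends to $\gamma(h)=Ah^{\min(2\nu,2)}$. Kriging the coordinates separately is an admissible operatorial predictor. Hence

$$\lim_{r\to0}\sigma^2_{tr}=\min_\lambda\{Q(\gamma;\lambda)+1+\|\lambda\|^2\},\qquad \limsup_{r\to0}\sigma^2_{op}\le\sigma^2(\gamma)+1+\frac1n. \tag{6}$$

Let $\nu=1/2$ and $A=L^{-1/2}$. On a line, put $s_0=0$, $s_1=1$ and $s_i=1+iL$ for $i\ge2$. Then

$$Q(\gamma;\lambda)=2A\int_0^\infty\Big(\sum_{s_i>x}\lambda_i\Big)^2dx\ge2\sqrt L\,(1-\lambda_1)^2,\qquad \sigma^2(\gamma)=2A .$$

As $L\to\infty$, the right sides in (6) tend to $2$ and $1+1/n$. Letting $n\to\infty$ completes the proof. $\square$

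## 5. A dimension-free bound for Trace-Kriging

The constant $2\beta_d$ grows like $\sqrt{2\pi d}$. Our main result removes the dependence on $d$ and covers the whole range of smoothness.

**Theorem 5.** *(i) Let $0<\nu<1$. There is $C_\nu<\infty$ with the following property. For every $d$ and every design in $\mathbb R^d$, there are weights $\lambda^\circ$, depending only on $\nu$ and the design, such that*

$$c_\nu V(\ell)\preceq\Sigma_*\preceq\Sigma(\lambda^\circ)\preceq C_\nu V(\ell) \tag{7}$$

*for every $\mathcal H$ and every field in $\mathcal M_\nu$. In particular, $\sigma^2_{tr}\le(C_\nu/c_\nu)\,\sigma^2_{op}$.*

*(ii) If $\nu\ge1$, then $\sigma^2_{tr}/\sigma^2_{op}$ is unbounded over designs and fields in $\mathcal M_\nu$, already for $d=1$ and $n=\dim\mathcal H=2$.*

The following paragraphs derive Theorem 5 from a result on power series, which we state first.

*A theorem on zero sets.* Consider series $f(z)=\sum_{k\ge0}\langle f_k,z^{\otimes k}\rangle$ in finitely many variables, where $f_k$ is a real symmetric tensor of order $k$, with Euclidean norm $\|f_k\|$. Call a sequence $m=(m_k)_{k\ge0}$ *admissible* if

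$$m_k\text{ is nonincreasing},\qquad (k+1)^2m_k\text{ is nondecreasing},\qquad m_0\ge\tfrac14,\qquad \sum_km_k\le1 .$$

Let $H_m$ be the Hilbert space of series with $\|f\|_m^2=\sum_k\|f_k\|^2/m_k<\infty$. Its reproducing kernel on the closed unit ball is $\sum_km_k\langle z,z'\rangle^k$. Given unit vectors $z_0,\dots,z_n$, we call $f$ *separating* if $f(z_0)=1$ and $f(z_1)=\dots=f(z_n)=0$.

**Theorem 6.** *There are absolute constants $\varepsilon_0>0$ and $A_0<\infty$ with the following property. Let $m$ be admissible, and let $g$ be a linear form of norm at most $2$ with $g(z_0)=1$. Suppose that some $e$ with $\|e\|_m\le\varepsilon_0$ agrees with $g$ at $z_1,\dots,z_n$. Then there is a separating $f$ with $\sum_k\sqrt k\,\|f_k\|\le A_0$.*

*Small short-range components.* We claim that there are $\beta,\ell_0\in(0,1)$, depending only on $\nu$, such that

$$\sigma^2(\psi+\gamma_1)\ge1\quad\Longrightarrow\quad\ell>\ell_0 \tag{8}$$

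whenever $\gamma_1=\int_{[1,\infty]}(1-e^{-t\psi})\mu_1(dt)$ and $\mu_1$ has mass at most $\beta$.

Put $R=e^{-\psi}$, and choose unit vectors with $\langle z_i,z_j\rangle=R_{ij}$. Expanding the exponential gives $e^{-\psi-\gamma_1}\preceq R+R'$, where $R'=\int_{[1,\infty]}e^{-t\psi}\mu_2(dt)$ and $\mu_2$ has mass at most $1-e^{-\beta}\le\beta$. By Lemma 2, $R+R'\succeq E_0/2$. The sum rule for reproducing kernels (Aronszajn, 1950) then gives

$$(1,0,\dots,0)^T=\boldsymbol g-\boldsymbol e,\qquad \boldsymbol g\boldsymbol g^T\preceq2R,\qquad \boldsymbol e\boldsymbol e^T\preceq2R' .$$

Thus $\boldsymbol g$ lists the values at the $z_i$ of a linear form $g$ of norm at most $\sqrt2$, and $|g(z_0)-1|\le\sqrt{2\beta}$.

For finite $t\ge1$, we sum Lemma 1(b) over the integers $t'\le t$ and obtain

$$e^{-t\psi}\lesssim\frac1t\sum_{1\le k\le t}R^k\lesssim\sum_{k\ge0}\frac t{(t+k)^2}R^k .$$

An atom of $\mu_2$ at infinity can be moved to a large finite $t$, since the identity matrix is at most $2e^{-t\psi}$ for such $t$. After this change, the sequence

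$$m_k=\frac1{4(k+1)^2}+\frac1{4\beta}\int\frac t{(t+k)^2}\,\mu_2(dt)$$

is admissible, and $R'\lesssim\beta\sum_km_kR^k$. So $\boldsymbol e$ lists the values of a series $e$ with $\|e\|_m\lesssim\sqrt\beta$.

For small $\beta$, Theorem 6 applies to $g/g(z_0)$ and $e/g(z_0)$. Let $f$ be the resulting series. For any weights $\lambda$, we use $\sum_ia_i=0$ and Lemma 1(a) to get

$$1=\sum_ia_if(z_i)\le\sum_{k\ge1}\|f_k\|\,Q(1-e^{-k\psi};\lambda)^{1/2}\lesssim Q(\psi;\lambda)^{1/2}.$$

This proves (8).

*A scalar inequality.* Let $\gamma=\int_{(0,\infty]}(1-e^{-t\psi})\mu(dt)$ for a finite measure $\mu\neq0$. We show that

$$\sigma^2(\gamma)\lesssim\int\min(1,t\ell^{2\nu})\,\mu(dt). \tag{9}$$

Dilating the design and rescaling $t$ accordingly, we may assume $\ell=\ell_0$. Both sides are homogeneous in $\mu$, so we may also assume that $\int\min(1,t)\mu(dt)$ equals a small constant $\beta'\le\beta$ depending only on $\nu$. Let $\mu_1$ be the restriction of $\mu$ to $[1,\infty]$. For $\beta'$ small enough, Lemma 1(a) gives $Q(\gamma;\lambda)\le Q(\psi+\gamma_1;\lambda)$. By (8), $\sigma^2(\gamma)<1$. The integral in (9) is at least $\ell_0^{2\nu}\beta'$, so (9) follows.

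*Weights common to all ranges.* By (9) and Lemma 1, there is $C_\nu$ such that every probability measure $\mu$ on $(0,\infty]$ satisfies

$$\min_\lambda\int\big[Q_r(\lambda)-C_\nu(1-\rho_\nu(r\ell))\big]\mu(dr)\le0 .$$

The integral is convex in $\lambda$ and linear in $\mu$. By the minimax theorem, any finitely many of the compact convex sets

$$\{\lambda:\ Q_r(\lambda)\le C_\nu(1-\rho_\nu(r\ell))\},\qquad r\in(0,\infty],$$

have a common point. Hence all of them contain some $\lambda^\circ$. Now (2) gives $\Sigma(\lambda^\circ)\preceq C_\nu V(\ell)$. Together with Proposition 3, (3) and (4), this proves part (i).

*Smooth fields.* For $\nu\ge1$, we use (6) with $\gamma(h)=Ah^2$ and the sites $s_0=0$, $s_1=1$, $s_2=1+\epsilon$. For $\lambda=(1+w,-w)$ we have $Q(\gamma;\lambda)=2A(1-\epsilon w)^2$. So $\sigma^2(\gamma)=0$, and the bound on $\sigma^2_{op}$ in (6) is $3/2$. The limit of $\sigma^2_{tr}$ is at least $\min_w\{2A(1-\epsilon w)^2+w^2\}$, which tends to $\epsilon^{-2}$ as $A\to\infty$. Letting $\epsilon\to0$ proves part (ii). $\square$

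## 6. Zero sets on the sphere: proof of Theorem 6

In the unit disc, the boundary zero set of a nonzero Hölder continuous analytic function is also the zero set of a nonzero smooth one (Carleson, 1952; Taylor and Williams, 1970). Theorem 6 is a quantitative statement of this type. Its hypothesis provides no Hölder bound, and its constants do not depend on the number of variables. We first construct a separating function with a small Hölder exponent, and then raise the exponent.

In this Section, $h$ denotes a series. Implied constants are absolute unless stated otherwise.

### *6.1. Three norms and two lemmas*

We identify $h_k$ with its homogeneous polynomial, and write $h_{\ge k}$, $h_{<k}$ and $h_I$ for sums over ranges of degrees. The norm $\|h\|^2=\sum_k\|h_k\|^2$ defines the Drury–Arveson space (Arveson, 1998). The product of two homogeneous polynomials is their symmetrized tensor product. Hence $\|h_kh'_l\|\le\|h_k\|\|h'_l\|$, and the adjoint of multiplication by $h_k$ is contraction with $h_k$.

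Let $M_h$ be multiplication by $h$, let $\|h\|_M$ be its operator norm, and let $\|h\|_1=\sum_k\|h_k\|$. Then

$$\|h\|\le\|h\|_M\le\|h\|_1\le\|h\|_m,\qquad\text{and}\qquad \|h\|_1\le\sqrt{D+1}\,\|h\|\ \text{ if }\deg h\le D .$$

Polynomials, and their limits in $\|\cdot\|_M$, are bounded by $\|\cdot\|_M$ on the closed unit ball.

The de la Vallée Poussin mean $P_D$ multiplies $h_k$ by $\min(1,(2-k/D)_+)$. It has the form

$$P_Dh=\int_{-\pi}^\pi K_D(\theta)\,h(e^{i\theta}\,\cdot)\,d\theta,\qquad \int|K_D|\le3,\qquad \int|\theta K_D(\theta)|\,d\theta\lesssim D^{-1/2}. \tag{10}$$

Complexification and rotation preserve $\|\cdot\|_M$, so $\|P_Dh\|_M\le3\|h\|_M$. We measure regularity by

$$[h]_\alpha=\|h\|_M+\sup_{D\ge1}D^\alpha\inf_{\deg q\le D}\|h-q\|_M .$$

In particular, $\|h-P_Dh\|_M\le4[h]_\alpha D^{-\alpha}$.

Part (i) of the next lemma is a form of the positivity of the Sarason function (Aleman et al., 2018). Part (ii) is a one-sided, dimension-free form of the essential normality of polynomial multipliers (cf. Arveson, 1998).

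**Lemma 7.** *(i) If $w$ is a polynomial, then $\|wh\|^2\le2\langle(M_w^*w)h,h\rangle$ for all $h$.*

*(ii) Let $B,D\ge1$ be integers. If $\deg h\le D$ and $w_{<BD}=0$, then $\|hw\|^2\le\|M_h^*w\|^2+\|h\|_1^2\|w\|^2/B$.*

*Proof.* (i) The tensor $(wh)_j$ is the symmetrization of $Y_j=\sum_kw_k\otimes h_{j-k}$. For $k\ge l$, contracting the first $l$ slots gives

$$\langle w_k\otimes h_{j-k},w_l\otimes h_{j-l}\rangle=\langle(M_{w_l}^*w_k)h_{j-k},h_{j-l}\rangle .$$

Summing over $j,k,l$, we obtain $\|wh\|^2\le\sum_j\|Y_j\|^2=2\langle(M_w^*w)h,h\rangle-\|w\|^2\|h\|^2$.

(ii) For $j\ge BD$, fix $B$ disjoint blocks of $D$ slots among the $j$ tensor slots. Let $Y_j^b$ be the sum $\sum_kh_k\otimes w_{j-k}$, with $h_k$ placed in the first $k$ slots of block $b$ and $w_{j-k}$ in all the other slots. Each $Y_j^b$ has symmetrization $(hw)_j$, so

$$\|hw\|^2\le\sum_j\Big\|\frac1B\sum_bY_j^b\Big\|^2 .$$

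Young's inequality gives $\sum_j\|Y_j^b\|^2\le\|h\|_1^2\|w\|^2$. For $b\ne b'$,

$$\sum_j\langle Y_j^b,Y_j^{b'}\rangle=\sum_{j,k,l}\langle M_{h_l}^*w_{j-k},M_{h_k}^*w_{j-l}\rangle=\|M_h^*w\|^2 .$$

Expanding the square proves the claim. $\square$

**Lemma 8.** *If $m$ is admissible, then $\|hh'\|_m\lesssim\|h\|_M\|h'\|_m+\|h\|_m\|h'\|_M$.*

*Proof.* Write $hh'-P_jh\,P_jh'=(h-P_jh)h'+P_jh\,(h'-P_jh')$. Since $P_jh\,P_jh'$ has degree less than $4j$,

$$\|(hh')_{\ge4j}\|\le\|h'\|_M\|h_{\ge j}\|+3\|h\|_M\|h'_{\ge j}\| .$$

This also holds for $j=0$. Put $W_k=1/m_k$ and $W_{-1}=0$. Then $\|hh'\|_m^2=\sum_k(W_k-W_{k-1})\|(hh')_{\ge k}\|^2$, with nonnegative coefficients. Insert the previous bound with $j=\lfloor k/4\rfloor$, and use

$$\sum_k(W_k-W_{k-1})\|h_{\ge\lfloor k/4\rfloor}\|^2=\sum_jW_{4j+3}\|h_j\|^2\le16\|h\|_m^2 .\qquad\square$$

### *6.2. A Hölder continuous separating function*

Assume the hypotheses of Theorem 6, with $\varepsilon_0\le1$. We may replace $e$ by the interpolant of least norm at $z_1,\dots,z_n$. Then, for some real $b_1,\dots,b_n$,

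$$e_k=m_k\sum_{i=1}^nb_iz_i^{\otimes k},\qquad \Big|\sum_{i=1}^nb_ih(z_i)\Big|=|\langle h,e\rangle_m|\le\|h\|_m\quad(h\in H_m). \tag{11}$$

The next lemma dominates the tail of $e$ by a polynomial that is concentrated near $z_1,\dots,z_n$.

**Lemma 9.** *For each integer $U\ge1$ there is a polynomial $\omega$, with $\deg\omega<U$ and $\|\omega\|_M\le2$, such that:*

*(i) $\|e_{\ge U}h\|^2\le\langle\omega h,h\rangle$ for all $h$;*

*(ii) if $\deg h\le D$, $1\le D\le U$, and $\tilde h\in H_m$ agrees with $h$ at $z_1,\dots,z_n$, then*

$$\|h\omega\|_M\lesssim\|\tilde h\|_m+(D/U)^{1/4}\|h\|_1 .$$

*Proof.* For integers $s\ge1$, let $I_s=[sU,(s+1)U)$ and $e^s=e_{I_s}$. Since $m$ is nonincreasing,

$$\sum_sm_{sU}\le1/U,\qquad \sum_s\|e^s\|^2/m_{sU}\le1 .$$

Define

$$\omega=\frac2U\sum_{s\ge1}\frac{M_{e^s}^*e^s}{m_{sU}} .$$

Each $M_{e^s}^*e^s$ has degree less than $U$, and its homogeneous components have norm at most $\|e^s\|^2$. Thus $\|\omega_k\|\le2/U$ and $\|\omega\|_1\le2$. By the Cauchy–Schwarz inequality, $\|e_{\ge U}h\|^2\le U^{-1}\sum_s\|e^sh\|^2/m_{sU}$. Lemma 7(i) now gives (i).

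For (ii), we deduce from (11) that

$$\omega_k=\frac2U\sum_ib_i\,\eta^k(z_i)\,z_i^{\otimes k},\qquad \eta^k=\sum_{j\ge U}c_{jk}e_j .$$

Here $k$ in $\eta^k$ is an index. The coefficient $c_{jk}$ equals $m_{j+k}/m_{sU}$ if $j$ and $j+k$ lie in the same $I_s$, and is zero otherwise. For fixed $j$, it lies in $[0,1]$ and is nonincreasing in $k$. Therefore

$$\|\eta^k\|_m\le1,\qquad \sum_k\|\eta^{k+l}-\eta^k\|_m^2\le l .$$

Let $y$ be homogeneous of degree $k<U$, with $\|y\|=1$. Then

$$\langle M_h^*\omega,y\rangle=\frac2U\sum_ib_i\Big(y\tilde h\eta^k+\sum_{l\le D}yh_l(\eta^{k+l}-\eta^k)\Big)(z_i).$$

On series without components of degree below $U$, multiplication by a homogeneous polynomial of norm one and degree at most $2U$ has norm at most $3$ in $H_m$. This holds because $(j+1)^2m_j$ is nondecreasing. So (11) and Lemma 8 give

$$\|(M_h^*\omega)_k\|\lesssim\frac1U\Big(\|\tilde h\|_m+\sum_{l\le D}\|h_l\|\,\|\eta^{k+l}-\eta^k\|_m\Big).$$

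Taking the $\ell^2$ norm over $k<U$, we find

$$\sqrt U\,\|M_h^*\omega\|\lesssim\|\tilde h\|_m+\sqrt{D/U}\,\|h\|_1 .$$

Now let $B=\lceil\sqrt{U/D}\rceil$, and apply Lemma 7(ii) to $\omega_{\ge BD}$. Since $\|\omega_{<BD}\|\le2\sqrt{BD}/U$ and $\|\omega\|\le2/\sqrt U$,

$$\|h\omega\|\le\|M_h^*\omega\|+\|h\|_1\Big(\frac{4\sqrt{BD}}U+\frac2{\sqrt{BU}}\Big).$$

Finally, $\|h\omega\|_M\le\sqrt{2U}\,\|h\omega\|$, which gives (ii). $\square$

**Proposition 10.** *For a suitable absolute $\varepsilon_0$, there is a separating $f$ with $[f]_{1/220}\lesssim1$.*

*Proof.* Given $U$ and an integer $T\ge3$, take $\omega$ from Lemma 9 and put

$$\zeta=1-T^{-2}\omega,\qquad \phi=T^{-3}\sum_{0\le l<T^3}\zeta^l .$$

Since $\langle\omega h,h\rangle\ge0$, we have $\|\zeta\|_M^2\le1+4T^{-4}$. Hence $\|\zeta^l\|_M\le e^{2/T}<2$ for $l\le T^3$. Also $\omega\phi=(1-\zeta^{T^3})/T$, so Lemma 9(i) gives $\|e_{\ge U}\phi h\|^2\le\langle\omega\phi h,\phi h\rangle\le6\|h\|^2/T$. Factoring each $1-\zeta^l$ as well, we obtain

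$$\|\phi\|_M\le e^{2/T},\qquad \|e_{\ge U}\phi\|_M\lesssim T^{-1/2},\qquad 1-\phi=\omega q\ \text{ with }\|q\|_M\le T. \tag{12}$$

Let $T_0\ge3$ be an integer. Until we fix it, no implied constant depends on $T_0$. Put

$$\varepsilon_0=T_0^{-1/2},\qquad T_{j+1}=T_j^{10},\qquad U_j=T_j^8,\qquad p=45 .$$

In the rest of this proof, the subscript $j$ numbers the stages of the construction. For $j\ge1$, let $\omega_j$ and $\phi_j$ correspond to $U_j$ and $T_j$. Define

$$\Phi_j=\phi_1\cdots\phi_j,\qquad G_j=(g-e_{<U_j})\Phi_j,\qquad R_j=e_{\ge U_j}\Phi_j,$$

and put $\Phi_0=1$, $G_0=g$, $R_0=e$. For every $j\ge0$, the series $G_j-R_j=(g-e)\Phi_j$ vanishes at $z_1,\dots,z_n$. The polynomials $\Phi_j$ and $G_j$ have degree at most $2T_j^{11}$. By (12),

$$\|\Phi_j\|_M\le2,\qquad \|G_j\|_M\le6,\qquad \|R_j\|_M\lesssim T_j^{-1/2}.$$

Since $1/m_k\le4(k+1)^2$, Lemma 8 gives $\|R_j\|_m\lesssim\|\Phi_j\|_m\lesssim T_j^{11}$. Repeated use of Lemma 8 then gives

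$$\|R_j^p\|_m\lesssim\|R_j\|_m\|R_j\|_M^{p-1}\lesssim T_j^{-11}.$$

Apply Lemma 9(ii) with $h=G_j^p$, $\tilde h=R_j^p$, $D=2pT_j^{11}$ and $U=U_{j+1}=T_j^{80}$. As $\|h\|_1\lesssim\sqrt D$, we get

$$\|G_j^p\omega_{j+1}\|_M\lesssim T_j^{-11}+T_j^{33/4-20}\lesssim T_j^{-11}.$$

By (12), $\|G_j^p(1-\phi_{j+1})\|_M\lesssim T_j^{-1}$.

The series $Z_j=(G_j-R_j)^p$ vanishes at $z_1,\dots,z_n$, and $\|Z_j-G_j^p\|_M\lesssim T_j^{-1/2}$. Consequently

$$\|Z_{j+1}-Z_j\|_M=\|Z_j(\phi_{j+1}^p-1)\|_M\lesssim T_j^{-1/2}.$$

Thus $Z_j$ converges to some $Z$ that vanishes at $z_1,\dots,z_n$, and $\|Z-G_j^p\|_M\lesssim T_j^{-1/2}$ for every $j\ge0$. By the case $j=0$, we can fix an absolute $T_0$ for which $Z(z_0)\ge1/2$.

If $2pT_j^{11}\le D<2pT_{j+1}^{11}$, then $\deg G_j^p\le D$ and $T_j^{-1/2}\lesssim D^{-1/220}$. The finitely many smaller values of $D$ are covered by $\|Z\|_M\lesssim1$. We take $f=Z/Z(z_0)$. $\square$

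### *6.3. Raising the Hölder exponent*

We need Leech's factorization theorem for the Drury–Arveson space, in the following form.

**Theorem 11 (Ball et al. (2001); Agler and McCarthy (2002), Theorem 8.57).** *Let $u,u',u''$ be multipliers such that $M_uM_u^*\preceq M_{u'}M_{u'}^*+M_{u''}M_{u''}^*$. Then $u=u'q'+u''q''$ for some multipliers with $\|q'\|_M\le1$ and $\|q''\|_M\le1$.*

If $u,u',u''$ have real coefficients, we may replace the coefficients of $q'$ and $q''$ by their real parts.

**Proposition 12.** *Let $\alpha>0$ and $\alpha'=\alpha+\min(\alpha,1)/12$. If there is a separating $f$ with $[f]_\alpha\le A$, then there is a separating $f'$ with $[f']_{\alpha'}\le A'$, where $A'$ depends only on $\alpha$ and $A$.*

*Proof.* Implied constants may now depend on $\alpha$ and $A$. Let $N$ be a large power of two, and set

$$\tau=N^{-\min(\alpha,1)/12},\qquad D=\lceil N^{1/6}\rceil,\qquad h=P_Df,\qquad G=P_Nf,\qquad v=P_{2N}f-P_Nf .$$

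The degrees of $v$ lie between $N$ and $4N$. Moreover,

$$\|v\|_M\lesssim N^{-\alpha}\le\tau^{12},\qquad \|G-h\|_M\lesssim\tau^2,\qquad \|h\|_1\lesssim\sqrt D .$$

We first find a polynomial $q$ of degree at most $10N$ such that

$$\|q\|_M\lesssim\tau^{-1}\|v\|_M,\qquad \|Gv-G^2q\|_M\lesssim\tau\|v\|_M. \tag{13}$$

Let $\|x\|=1$ and $y=M_h^*x$. By the pigeonhole principle, some integer $l\in[N/2,N]$ satisfies $\|y_{[l,l+2D)}\|\lesssim\sqrt{D/N}$. Put $w=y_{\ge l}$. In degrees at least $l$, the series $M_h^*w$ agrees with $M_h^*y$. In lower degrees it agrees with $M_h^*y_{[l,l+2D)}$. Lemma 7(ii), with degree bound $2D$ and $B=\lfloor N/(4D)\rfloor$, therefore gives

$$\|w\|^2=\langle hw,x\rangle\le\|hw\|\le\|M_{h^2}^*x\|+O(D/\sqrt N)\le\tau^{-2}\|M_{h^2}^*x\|^2+O(\tau^2).$$

Since $v$ has no component of degree below $N$, we have $M_{hv}^*x=M_v^*w$. Hence

$$M_{hv}M_{hv}^*\preceq\|v\|_M^2\big(\tau^{-2}M_{h^2}M_{h^2}^*+O(\tau^2)I\big).$$

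Theorem 11 provides a multiplier $q'$ with $\|q'\|_M\le\tau^{-1}\|v\|_M$ and $\|hv-h^2q'\|_M\lesssim\tau\|v\|_M$.

Let $q=P_{5N}q'$. The mean $P_{5N}$ fixes $hv$. Also $\|h^2(e^{i\theta}\cdot)-h^2\|_M\le4D|\theta|\,\|h\|_1^2$, so (10) gives

$$\|P_{5N}(h^2q')-h^2q\|_M\lesssim D^2N^{-1/2}\|q'\|_M\lesssim\tau^2\|q'\|_M .$$

Thus $\|hv-h^2q\|_M\lesssim\tau\|v\|_M$. Replacing $h$ by $G$ adds an error of the same order, which proves (13).

Write $q^{(N)}$ for this polynomial, and note that $\|q^{(N)}\|_M\lesssim\tau^{11}$. Let $\Psi^{(N)}$ be the product of the factors $1-2q^{(N')}$ over the powers of two with $N_0\le N'<N$. For $N_0$ large enough in terms of $\alpha$ and $A$, these products converge to some $\Psi$ with $\|\Psi-1\|_M\le1/2$.

The polynomials $Z^{(N)}=\Psi^{(N)}(P_Nf)^2$ have degree $O(N)$ and converge to $\Psi f^2$. Their increments are

$$Z^{(2N)}-Z^{(N)}=\Psi^{(N)}\big[2(Gv-G^2q)+v^2-2q(2Gv+v^2)\big].$$

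By (13), each increment has multiplier norm $O(\tau N^{-\alpha})=O(N^{-\alpha'})$. Therefore $[\Psi f^2]_{\alpha'}\lesssim1$, and $f'=\Psi f^2/\Psi(z_0)$ is separating. $\square$

*Proof of Theorem 6.* Start from Proposition 10 and apply Proposition 12 a fixed number of times. This gives a separating $f$ with $[f]_2\lesssim1$. For $k\ge1$, the norm $\|f_k\|$ is at most the distance in $\|\cdot\|_M$ from $f$ to the polynomials of degree less than $k$. Hence $\|f_k\|\lesssim k^{-2}$, and $\sum_k\sqrt k\,\|f_k\|\lesssim1$. $\square$

## 7. Discussion: consequences for applications

Consider a planar linear model of coregionalization made of a nugget and any number of isotropic exponential structures. By Theorem 4, exact knowledge of the mean and of all cross-covariances cannot reduce the root mean squared error of Trace-Kriging by more than the factor $\sqrt\pi\approx1.77$. Along a transect the factor is $\sqrt2$. The class $\mathcal M_\nu$ is stable under bounded linear maps of $\mathcal H$, so the same bounds hold for every finite-dimensional discretization, whatever its order.

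The operator inequalities also apply to a single feature $\langle x,\mathcal X_{s_0}\rangle$, such as a principal component score. For $\nu<1$, Kriging that feature from its own observations is within a constant factor of Cokriging it from the complete data, however many auxiliary variables there are. This gives a worst-case answer to the question of Zhang and Cai (2015) for rough isotropic Matérn mixtures sampled at common sites.

The example in Theorem 5(ii) shows where operator weights pay off. A smooth component calls for large weights of opposite sign at nearby sites, and these weights amplify any short-range component.

These comparisons assume that the covariance is known. The constant $C_\nu$ produced by our proof is far too large for numerical use; its role is to show that the loss stays bounded as $d$ grows.

## 8. Conclusion and further research

1. For isotropic Matérn mixtures with $\nu<1$, the Operatorial Kriging error is comparable to the variogram at one effective distance. Scalar weights depending only on $\nu$ and the design achieve this order, with constants that depend on $\nu$ alone.

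2. The threshold $\nu=1$ is exact. The condition $\dim\mathcal H\le n$ neither makes Trace-Kriging optimal nor bounds its loss.

3. For $\nu=1/2$, the worst-case ratio on the line is exactly $2$. In the plane it lies in $[2,\pi]$, and in three dimensions it lies in $[2,4]$. We do not know whether it equals $2$ in every dimension.

4. The growth of the best constant as $\nu\uparrow1$ remains open, as do the corresponding questions for Universal Kriging and for structures with different anisotropies.
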